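# A short proof of the local convergence of the Modified Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Newton's method for $F(x)=0$ with the derivative updated once every $m$ steps. Assume that, around a solution, $F'$ is $L$-Lipschitz and $\|F'(x)^{-1}\|\le\beta$. Măruşter proved that, in Hilbert spaces, the method converges with order at least $m+1$ on a ball of radius up to $(\sqrt3-1)/(\beta L)$. We prove this by using one standard integral estimate twice. The proof works in Banach spaces and allows the larger radius $(2\sqrt2-2)/(\beta L)$. In the class of Banach spaces, no larger constant guarantees for every $m$ that the iterates remain in the ball.

**AMS Subject Classification (2000).** 65J15; 65H10

**Keywords.** modified Newton method; Shamanskii method; local convergence; radius of convergence

## 1 Introduction

Let $m\ge1$. Given the current approximation $x$ to a solution $p$ of $F(x)=0$, the Modified Newton method makes $m$ steps with the derivative frozen at $x$. Its iteration function $T$ is

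$$
G_x(y)=y-F'(x)^{-1}F(y),\qquad T(x)=G_x^{\,m}(x), \tag{1.1}
$$

where the power denotes composition, and the iterates are $x_{n+1}=T(x_n)$. Equivalently, $T(x)=x-F'(x)^{-1}\sum_{k=1}^mF(y_k)$, where $y_1=x$ and $y_{k+1}=G_x(y_k)$.

The method and its order $m+1$ go back to Traub [7] and Shamanskii [6]. The textbook proof (see Kelley [3, Chapter 5]) iterates an error estimate for the frozen step on a sufficiently small ball. If one tracks the constants in this argument, knowing only that $\|y_k-p\|\le\|x-p\|$, one obtains the radius $2/(3\beta L)$. For $m=2$, Hernández-Verón and Romero [2] gave an explicit radius in terms of the positive root of $t^3+4t^2-8$.

For arbitrary $m$, Măruşter first estimated the radius by means of demicontractive mappings [4]. In [5, Theorem 3.1] he proved convergence with order at least $m+1$ in Hilbert spaces, for radii

$$
r\le\frac{\alpha}{\beta L},\qquad \alpha=\sqrt3-1=0.732\ldots
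$$

His proof uses two recursively defined families of polynomials, an identity for products of operators, an auxiliary sequence of radii and the Banach lemma. Argyros, Argyros, Shakhno and Yarmola [1] later reported a larger radius, using center and restricted Lipschitz conditions. We know [1] only from its abstract and make no comparison with it.

In this note we prove Măruşter's theorem without any of these devices. The first of the $m$ steps is a true Newton step, so it lands in a ball about $p$ of less than half the radius $\|x-p\|$. On that smaller ball, a single factor $q\le1$ controls all the remaining steps. This replaces $\alpha$ by

$$
\gamma=2\sqrt2-2=0.828\ldots,\qquad\text{the positive root of}\quad 1+\frac{\gamma}{4}=\frac1\gamma. \tag{1.2}
$$

The integral estimate we use is classical. A form of it opens the proof in [5], where it serves to keep the points $y_k$ in the domain of $F$. Our two error factors also match the radius of [2], as explained in Remark 3.2. The contribution here is to apply the estimate on the smaller ball, which treats every $m$ at once, and to show by an example that the resulting constant is optimal for the invariance of the ball in Banach spaces.

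## 2 Preliminaries

Throughout, $X$ and $Y$ are Banach spaces, $C\subset X$ is open, $F:C\to Y$ is Fréchet differentiable, and $F(p)=0$. We write $B(p,r)$ for the closed ball. We assume that $B=B(p,r)\subset C$ and that, for some $\beta,L>0$,

1. $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le\beta$ for all $x\in B$;
2. $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y\in B$.

**Lemma 2.1.** *For all $x,y\in B$,*

$$
\|G_x(y)-p\|\le\beta L\,\|y-p\|\int_0^1\|(x-p)-t(y-p)\|\,dt. \tag{2.1}
$$

*Proof.* Since $F(p)=0$, the fundamental theorem of calculus gives

$$
G_x(y)-p=F'(x)^{-1}\int_0^1\big[F'(x)-F'(p+t(y-p))\big](y-p)\,dt.
$$

Take norms and use conditions 1 and 2. □

## 3 Local convergence and radius of convergence

**Theorem 3.1.** *Assume conditions 1 and 2 on $B=B(p,r)\subset C$, where $0<r\le\gamma/(\beta L)$. Then, for every $m\ge1$ and every $x\in B$, the point $T(x)$ is well defined and*

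$$
\|T(x)-p\|\le\frac\gamma2\left(\frac{\beta L}{\gamma}\right)^m\|x-p\|^{m+1}\le\frac\gamma2\,\|x-p\|. \tag{3.1}
$$

*For every $x_0\in B$, the sequence $x_{n+1}=T(x_n)$ remains in $B$ and converges to $p$ with order at least $m+1$. Moreover, $p$ is the only fixed point of $T$ and the only zero of $F$ in $B$.*

*Proof.* Fix $x\in B$ and put

$$
e=\|x-p\|,\qquad q=\beta Le/\gamma\le1,\qquad D=B(p,\gamma e/2)\subset B.
$$

For $y=x$, the integral in (2.1) equals $e/2$. Hence

$$
\|G_x(x)-p\|\le\beta Le^2/2=q\,\gamma e/2.
$$

For $y\in D$, the triangle inequality and (1.2) bound the integral by $e+\gamma e/4=e/\gamma$. Hence

$$
\|G_x(y)-p\|\le q\,\|y-p\|.
$$

So the first step lands in $D$, and each of the other $m-1$ steps stays in $D$ and multiplies the error by at most $q$. Therefore $\|T(x)-p\|\le q^m\gamma e/2$, which is (3.1).

Since $\gamma/2<1$, the bound $\|T(x)-p\|\le\frac\gamma2\|x-p\|$ shows that $T(B)\subset B$, that $x_n\to p$, and that $T$ has no other fixed point in $B$. Every zero of $F$ in $B$ is a fixed point of $T$, so it equals $p$. The first inequality in (3.1) gives the order. □

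Theorem 3.1 contains [5, Theorem 3.1]. Indeed, $\alpha<\gamma$, and [5] assumes conditions 1 and 2 on all of $C$, with $C$ containing a ball $B(p,r_m)$ of radius $r_m\ge r$. The two error bounds derived in the proof there, $\alpha\|x-p\|$ and $(\beta L/\alpha)^m\|x-p\|^{m+1}$, also follow from (3.1).

As in [5, Corollary 3.2], it is enough to bound the inverse at the solution if one takes a smaller ball.

**Corollary 3.2.** *Suppose that $F'(p)$ is invertible, $\|F'(p)^{-1}\|\le\beta_0$, and $F'$ is $L$-Lipschitz on $B(p,r_0)\subset C$, where*

$$
0<r_0\le\frac{\gamma}{(1+\gamma)\beta_0L}.
$$

*Then the conclusions of Theorem 3.1 hold on $B(p,r_0)$ with $\beta=(1+\gamma)\beta_0$.*

*Proof.* On this ball, $\|I-F'(p)^{-1}F'(x)\|\le\gamma/(1+\gamma)<1$. By the Neumann series, $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le(1+\gamma)\beta_0=\beta$. Since $r_0\le\gamma/(\beta L)$, Theorem 3.1 applies. □

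The constant $\gamma/(1+\gamma)=0.453\ldots$ replaces the value $\alpha/(1+\alpha)=0.422\ldots$ of [5].

**Remark 3.1.** In two places outside the statement of its theorem, [5] describes $\alpha=\sqrt3-1$ as a root of $t^3+2t^2-2$. This appears to be a slip: $\sqrt3-1$ is a root of $t^2+2t-2$, while the positive root of the cubic is $0.839\ldots$ The theorem of [5] and its proof use $\sqrt3-1$, and we make no claim for the value $0.839\ldots$

**Remark 3.2.** Put $h=\beta L\|x-p\|$. By (2.1), the first two steps multiply the error by at most $h/2$ and $h(1+h/4)$, provided they start in $B$. Setting the product of these factors equal to $1$ gives $h^3+4h^2-8=0$. This is the cubic of [2], as quoted in [5], and for $m=2$ it yields a larger radius than Corollary 3.2. Setting the second factor alone equal to $1$ gives $h=\gamma$, which works for every $m$.

**Remark 3.3.** The following example, which is not needed for the proof, shows that $\gamma$ cannot be increased in Theorem 3.1. Let $r>0$, let $X=Y=C=\mathbb R^2$ with the norm $|u|+|v|$, let $p=0$, and define

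$$
F(u,v)=\big((1+2r)u,\ f(u,v)\big),\qquad f(u,v)=(1+r-u)v+\tfrac12v|v|+ru-\tfrac12u^2.
$$

The partial derivatives $f_u=r-u-v$ and $f_v=1+r-u+|v|$ are $1$-Lipschitz. The operator norm is the largest absolute column sum, so condition 2 holds with $L=1$. On $B(0,r)$ we have $|f_u|\le2r$ and $f_v\ge1$. The absolute column sums of $F'(u,v)^{-1}$ are therefore

$$
\frac{1+|f_u|/f_v}{1+2r}\le1\qquad\text{and}\qquad\frac1{f_v}\le1,
$$

so condition 1 holds with $\beta=1$.

Take $x=(r,0)$. Then $F'(x)=\operatorname{diag}(1+2r,1)$ and

$$
G_x(x)=\big(0,-r^2/2\big),\qquad G_x(0,v)=\big(0,-v(r+|v|/2)\big).
$$

Thus $s_k=\|G_x^{\,k}(x)\|$ satisfies $s_1=r^2/2$ and $s_{k+1}=s_k(r+s_k/2)$.

If $r=\gamma$, then $s_m=\gamma^2/2$, and (3.1) holds with equality for every $m$. If $r>\gamma$, then $\lambda=r+r^2/4>1$, and induction gives $s_m\ge\lambda^{m-1}s_1$. Hence $T(x)\notin B(0,r)$ for all large $m$.

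The example concerns the invariance of the ball, for all $m$ at once, in Banach spaces. It does not determine the best constant for a fixed $m$ or for Hilbert spaces.
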